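# Exact Recovery of Full-Rank Matrices Under Discrete Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for separating a structured matrix from i.i.d. noise usually require the two components to have fewer degrees of freedom than there are observations. We show that no such deficit is needed. A rotationally invariant matrix with full rank and an absolutely continuous spectrum can be recovered from discrete noise with vanishing mean-square error. The deciding quantity is the rate at which its free Fisher information diverges under Gaussian smoothing. Logarithmic divergence suffices when the noise is strong enough. Under a mild regularity condition, slower divergence defeats every estimator. The product of two square Gaussian matrices lies on this borderline. For this signal, at unit power, and any binary noise whose values differ by $\delta$, recovery is possible if and only if $\delta^2\ge 32\pi/(3\sqrt3)$. Orthogonal approximate message passing (OAMP) attains the threshold. The transition has infinite order, and we determine its exact exponent.

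## I. Introduction

Matrix demixing seeks to recover two matrices from their sum. Robust principal component analysis does so when one has low rank and the other is sparse [1]. Sharp results for convex demixing [2] and analog signal separation [3] follow the same principle: each component has an effective dimension, and recovery succeeds when the dimensions add up to less than the number of observations.

For rotationally invariant signals of extensive rank, spectral shrinkage is optimal under Gaussian noise [4], [5]. He, Chen, Ma, Zhang, and Yuan [6] treated non-Gaussian noise by combining this shrinkage with an entrywise denoiser in an OAMP iteration [7]. They conjectured its state evolution (SE) and classified the SE by $D=d_{\mathsf L}+d_{\mathsf S}$. Here $d_{\mathsf S}$ is the MMSE dimension of the noise [8], and $d_{\mathsf L}$ is a spectral analogue determined by the atoms of the singular-value law. Extending [10], Yun and Dudeja [9] proved the predictions of [6] for three denoising steps in the symmetric model.

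The classification in [6] excludes a basic case. If the singular-value law has no atoms and the noise is discrete, then $d_{\mathsf L}=1$ and $d_{\mathsf S}=0$. The signal alone uses up the dimension budget, just as a matrix of independent Gaussian entries does, and that matrix plainly cannot be recovered. We ask whether any such signal can be.

*Contributions.* We introduce a *Fisher index* $\kappa$ that distinguishes among signals with $d_{\mathsf L}=1$. If the noise values have minimum spacing $\delta$, no estimator recovers a regular signal when $\delta^2\kappa<8$. If $\kappa>0$, OAMP recovers it for all large $\delta$. For the square Gaussian product we find $\kappa=3\sqrt3/(4\pi)$. With binary noise, we show that OAMP meets the converse exactly and attains the optimal error exponent just below the threshold. These results do not assume the conjecture of [6]; we prove the required SE for any fixed number of iterations.

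The main results are proved in the appendices.

## II. Model and Assumptions

We observe
$$Y=L+S\in\mathbb R^{m\times n},$$
where $L$ and $S$ are independent, $m\le n$, and $m/n\to\beta\in(0,1]$. Put $N=mn$, $\langle X,X'\rangle=\operatorname{tr}(X^\top X')/N$, and $\|X\|^2=\langle X,X\rangle$. Let $\mu_n(X)$ be the empirical law of the singular values of $X/\sqrt n$. For an SVD $X=\sqrt n\,U\Sigma V^\top$ and a function with $f(0)=0$, write $f[X]=\sqrt n\,Uf(\Sigma)V^\top$.

The law of $L$ is invariant under left and right orthogonal transformations. Almost surely, $\mu_n(L)\to\nu$ weakly for a deterministic $\nu$, and $\limsup\|L\|_{\rm op}/\sqrt n<\infty$. We assume $\mathbb E\|L\|^2\to\int s^2\,d\nu=1$.

The entries of $S$ are i.i.d. with a centered law $P_{\mathsf S}$, supported on finitely many points and at least two. Its *gap* $\delta$ is the least distance between two of these points. Define
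$$\mathrm{MMSE}_n=\mathbb E\|S-\mathbb E[S|Y]\|^2=\mathbb E\|L-\mathbb E[L|Y]\|^2 .$$
As in [6], *exact recovery* means that the mean-square error tends to zero. Equivalently, all but $o(N)$ entries of $S$ and $L$ are found without error.

Let $R_\tau=L+\sqrt\tau\,G$, where $G$ is an independent standard Gaussian matrix. We write $h$ and $H$ for differential and discrete entropy. For converse statements we require $L$ to be *regular*: $h(L)$ is finite and
$$\lim_{\sigma\downarrow0}\limsup_{n\to\infty}\frac{h(R_\sigma)-h(L)}N=0. \tag{1}$$
Some condition of this kind is unavoidable. If $\|L\|$ were deterministic, it would act as an infinitely precise checksum and identify $S$.

## III. OAMP Algorithm and State Evolution

### A. Free Fisher Information

Let $\mu_\tau$ be the limit of $\mu_n(R_\tau)$, with density $\rho_\tau$. Define
$$b_\tau(s)=\frac{1-\beta}s+\beta\,\mathrm{p.v.}\!\int\Big(\frac1{s-t}+\frac1{s+t}\Big)\mu_\tau(dt),\qquad f_\tau(s)=s-\tau b_\tau(s).$$
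The function $f_\tau$ is the optimal shrinker of [5]. The rectangular versions of Voiculescu's free Fisher information and free entropy [11] are
$$J(\tau)=\int b_\tau^2\,d\mu_\tau=\int\frac{(1-\beta)^2}{s^2}\,\mu_\tau(ds)+\frac{\pi^2\beta^2}3\int\rho_\tau^3\,ds, \tag{2}$$
$$\mathcal E(\mu)=(1-\beta)\int\log s\,\mu(ds)+\frac\beta2\iint\log|s^2-t^2|\,\mu(ds)\mu(dt).$$
We use identity (2) and the following Gaussian-channel facts from [6]. None depends on the conjecture made there.

**Lemma 1** ([6, Lemmas 1–3 and 7, Apps. A and B]). *Let $\tau>\sigma>0$.*

1. *The density $\rho_\tau$ is bounded and compactly supported. The shrinker $f_\tau$ extends from $\operatorname{supp}\mu_\tau$ to a bounded, continuous, nondecreasing function on $\mathbb R_+$ with $f_\tau(0)=0$.*
2. *Both $\mathbb E\|L-f_\tau[R_\tau]\|^2$ and $\mathbb E\langle f_\tau[R_\tau],\sqrt\tau G\rangle$ converge to $\mathsf m_{\mathsf L}(\tau)=\tau-\tau^2J(\tau)$.*
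3. *The function $\tau J(\tau)$ is continuous and increasing, with values in $(0,1)$. The function $1/J(\tau)-\tau$ is nondecreasing and at most $1$. In particular, $J$ decreases.*
4. *$\mathcal E(\mu_\tau)-\mathcal E(\mu_\sigma)=\frac12\int_\sigma^\tau J$.*

We fix such an extension of $f_\tau$ and set $b_\tau(s)=(s-f_\tau(s))/\tau$ on all of $\mathbb R_+$.

### B. Iteration and State Evolution

Let $\mathsf S\sim P_{\mathsf S}$ and $\mathsf Z\sim\mathcal N(0,1)$ be independent. Let $F_v$ be the posterior mean of $\mathsf S$ given $\mathsf S+\sqrt v\,\mathsf Z$, with mean-square error $\mathsf m_{\mathsf S}(v)$. For $\bullet\in\{\mathsf S,\mathsf L\}$ put
$$a_\bullet(v)=\frac{\mathsf m_\bullet(v)}v,\qquad \Phi_\bullet(v)=\frac{v\,a_\bullet(v)}{1-a_\bullet(v)} .$$
Thus $\Phi_{\mathsf L}(\tau)=1/J(\tau)-\tau$. The SE is
$$\tau_{\mathsf L}^1=1,\qquad \tau_{\mathsf S}^t=\Phi_{\mathsf S}(\tau_{\mathsf L}^t),\qquad \tau_{\mathsf L}^{t+1}=\Phi_{\mathsf L}(\tau_{\mathsf S}^t).$$
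Both maps are continuous and nondecreasing [6, Lemma 2]. Hence $\tau_{\mathsf L}^t$ decreases to the largest fixed point of $\Phi_{\mathsf L}\circ\Phi_{\mathsf S}$ in $[0,1]$.

With $a_{\mathsf S}^t=a_{\mathsf S}(\tau_{\mathsf L}^t)$ and $a_{\mathsf L}^t=a_{\mathsf L}(\tau_{\mathsf S}^t)$, the algorithm of [6] starts at $L^1=0$ and computes
$$R_{\mathsf S}^t=Y-L^t,\qquad S^t=\frac{F_{\tau_{\mathsf L}^t}(R_{\mathsf S}^t)-a_{\mathsf S}^tR_{\mathsf S}^t}{1-a_{\mathsf S}^t},$$
$$R_{\mathsf L}^t=Y-S^t,\qquad L^{t+1}=\frac{f_{\tau_{\mathsf S}^t}[R_{\mathsf L}^t]-a_{\mathsf L}^tR_{\mathsf L}^t}{1-a_{\mathsf L}^t}.$$
Here $F$ acts entrywise. We estimate $S$ by $\hat S^t=F_{\tau_{\mathsf L}^t}(R_{\mathsf S}^t)$ and $L$ by $Y-\hat S^t$.

**Proposition 1** (State evolution). *For each fixed $t$, the empirical law of the entries of $(S,R_{\mathsf S}^t)$ converges in $W_2$, in probability, to the law of $(\mathsf S,\mathsf S+\sqrt{\tau_{\mathsf L}^t}\,\mathsf Z)$. Consequently $\mathbb E\|S-\hat S^t\|^2\to\mathsf m_{\mathsf S}(\tau_{\mathsf L}^t)$.*

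The proof is in Appendix A. We write $e_{\rm OAMP}=\lim_t\mathsf m_{\mathsf S}(\tau_{\mathsf L}^t)$. If $e_{\rm OAMP}=0$, any prescribed accuracy is reached with a number of SVDs that does not grow with $n$.

## IV. Recovery Condition via the Fisher Index

The spectral MMSE dimension is $d_{\mathsf L}=1-\lim_{\tau\downarrow0}\tau J(\tau)$, so it detects only a divergence of order $1/\tau$. For discrete noise the relevant order is much smaller. Define the lower and upper *Fisher indices*
$$\underline\kappa=\liminf_{\tau\downarrow0}\frac{J(\tau)}{\log(1/\tau)},\qquad \overline\kappa=\limsup_{\tau\downarrow0}\frac{J(\tau)}{\log(1/\tau)},$$
and write $\kappa$ when they agree.

**Theorem 1** (Recovery and the Fisher index).

1. *If $L$ is regular and $\delta^2\overline\kappa<8$, then $\liminf_n\mathrm{MMSE}_n>0$.*
2. *If $\delta^2\underline\kappa>8$, then zero is a locally attracting fixed point of the SE.*
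3. *If $\underline\kappa>0$, there is $\delta_0<\infty$, depending only on $\beta$ and $\nu$, such that $e_{\rm OAMP}=0$ for every $P_{\mathsf S}$ with gap $\delta\ge\delta_0$.*

*In particular, a regular signal with index $\kappa$ can be recovered at some noise power if and only if $\kappa>0$.*

The next theorem locates the threshold exactly for the Gaussian-product prior at full rank.

**Theorem 2** (Sharp threshold). *Let $L=AB/\sqrt n$, where $A$ and $B$ are independent $n\times n$ standard Gaussian matrices. Then $L$ is regular and $\kappa=3\sqrt3/(4\pi)$. Let $P_{\mathsf S}$ have two atoms with arbitrary fixed positive probabilities, and set*
$$\delta_*^2=\frac8\kappa=\frac{32\pi}{3\sqrt3}.$$

1. *If $\delta\ge\delta_*$, then $e_{\rm OAMP}=0$ and $\mathrm{MMSE}_n\to0$.*
2. *If $\delta<\delta_*$, then $\liminf_n\mathrm{MMSE}_n>0$.*
3. *If $\delta^2=(1-\eta)\delta_*^2$ and $\eta\downarrow0$, then $\liminf_n\mathrm{MMSE}_n$, $\limsup_n\mathrm{MMSE}_n$, and $e_{\rm OAMP}$ all have the form*
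$$\exp\Big[-(1+o(1))\frac{\log(1/\eta)}{2\eta}\Big].$$

For equiprobable noise values $\pm\sqrt\zeta$, recovery is thus possible exactly when the noise-to-signal power ratio satisfies
$$\zeta\ge\zeta_*=\frac{8\pi}{3\sqrt3}=4.8367\ldots$$
Both theorems are proved in Appendix D, using Appendices B and C.

*Remark 1.* The constant $8$ has a simple explanation. If a small fraction $\tau$ of the noise entries is wrong, the spectral module predicts each signal entry with variance about $1/J(\tau)$. Adjacent noise values are then confused with probability about $e^{-\delta^2J(\tau)/8}\approx\tau^{\delta^2\kappa/8}$. This parallels the stability condition for low-density parity-check codes, which also constrains optimal decoding [12], [13]. Our converse uses a different mechanism. It constructs exponentially many competing decompositions of $Y$ and bounds their cost by free entropy.

## V. Examples

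*Mild spectral singularities.* Let $\beta=1$ and let $\nu$ have a density in $L^3$. The symmetrization of $\mu_\tau$ is the free convolution of that of $\nu$ with a semicircle law, and free convolution does not increase the $L^3$ norm of a density [11]. Hence $J$ is bounded and $\kappa=0$. A regular signal of this kind cannot be recovered at any noise power.

*Strong spectral singularities.* Suppose that $\nu([s_0-\epsilon,s_0+\epsilon])\ge c\,\epsilon^{1-\theta}$ for all small $\epsilon$, with $\theta>1/3$. By Weyl's inequality, $\mu_\tau$ gives mass at least $c\,\tau^{(1-\theta)/2}$ to an interval of length $6\sqrt\tau$. Hölder's inequality and (2) give $J(\tau)\ge c'\tau^{(1-3\theta)/2}$, so $\kappa=\infty$. Since $s_0$ may be positive, even well-conditioned matrices with absolutely continuous spectra can be recovered.

*Gaussian products.* A normalized product of $k$ square Gaussian matrices has $d_{\mathsf L}=1$ for every $k$. Its singular-value density behaves as $s^{-(k-1)/(k+1)}$ at zero [14]. Thus $\kappa=0$ for one factor and $\kappa=\infty$ for three or more. Two factors give exactly the critical exponent $1/3$.

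## VI. Conclusion

Exact recovery under discrete noise does not require a dimension deficit. It is governed by the logarithmic growth of free Fisher information. For the square Gaussian product with binary noise, the statistical and algorithmic thresholds coincide and have a closed form. For larger alphabets, our results place the threshold between $\delta_*$ and a constant independent of the alphabet, but do not identify it. We also leave open whether $\delta_*$ is the threshold for recovering all $N$ entries with no error at all.

## Appendix A: Gaussian Equivalence and State Evolution

We expand the iterates in graph matrices [15], following the diagram approach to vector iterations in [16], [17]. The diagrams that matter here are series-parallel networks. Series networks behave as Gaussian matrices under entrywise operations, and parallel networks do so under matrix products.

### A. Diagrams and Product Rules

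Let $G^c$ be independent $m\times n$ standard Gaussian matrices, indexed by finitely many colors $c$. A *diagram* $\gamma$ is a finite bipartite multigraph with row and column vertices, colored edges, and an ordered pair of roots. The roots may coincide, and only roots may be isolated. If $\gamma$ has $|\gamma|$ vertices and edge multiplicities $k_c(u,v)$, define
$$(M_\gamma)_{ij}=n^{1-|\gamma|/2}\sum_\varphi\prod_{u,v,c}\mathrm{He}_{k_c(u,v)}\big(G^c_{\varphi(u)\varphi(v)}\big).$$
Here $\mathrm{He}_k$ is the monic Hermite polynomial. The map $\varphi$ labels row vertices injectively by $[m]$ and column vertices injectively by $[n]$, and sends the roots to $i,j$.

Distinct labeled multigraphs give orthogonal products, so $\mathbb E\|M_\gamma\|_{\rm F}^2=O(n^2)$. We write $X\simeq X'$ if $X-X'$ is a combination of finitely many fixed diagram matrices with coefficients tending to zero.

*Networks* are the diagrams generated from single edges by parallel composition ($\|$) and by series composition of an odd number of networks. Each has one row root and one column root, and reversing them transposes its matrix. A network is exactly one of the following:

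- a single edge;
- a *series* network, which is a chain of at least three non-series networks;
- a *parallel* network, which is a parallel composition of at least two non-parallel networks.

Every vertex lies on a simple path between the roots. A network is series precisely when some non-root vertex lies on all these paths. It follows that the non-root vertices of a series network form a connected graph.

The empty chain has matrix $\sqrt nI$, and the empty parallel composition has the all-ones matrix $\mathbf 1$. For networks oriented from row to column, set $(\alpha,\gamma)=\lim\mathbb E(M_\alpha)_{11}(M_\gamma)_{11}$. This vanishes unless they are isomorphic.

**Lemma 2** (Product rules). *Let $k\ge0$. For non-parallel networks $\alpha,\gamma_1,\dots,\gamma_k$, the entrywise product satisfies*
$$M_\alpha\circ M_{\gamma_1\|\cdots\|\gamma_k}\simeq M_{\alpha\|\gamma_1\|\cdots\|\gamma_k}+\sum_j(\alpha,\gamma_j)\,M_{\|_{i\ne j}\gamma_i}. \tag{3}$$
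*For non-series networks, oriented so that the chains are defined,*
$$n^{-1/2}M_\alpha M_{\gamma_1\cdots\gamma_k}\simeq M_{\alpha\gamma_1\cdots\gamma_k}+\vartheta\,(\alpha,\gamma_1)\,M_{\gamma_2\cdots\gamma_k}. \tag{4}$$
*Here $\vartheta=1$ if the summed index is a column index and $\vartheta=\beta$ otherwise, and the last term is absent for $k=0$. Both multiplications preserve $\simeq$.*

**Proof.** Multiply $M_\alpha$ by the matrix of an arbitrary diagram $\gamma$, gluing the graphs at their shared roots. Split the sum according to which further vertices of $\alpha$ receive the same labels as vertices of $\gamma$. Call these vertices *merged*, and let $p$ be their number. Expand each product $\mathrm{He}_a\mathrm{He}_b$ in Hermite polynomials; its constant term is $a!\,1_{a=b}$.

In a resulting term, call a non-root vertex *erased* if it has become isolated. If $q$ vertices are erased, summing over their labels gives a diagram matrix with coefficient of order $n^{(q-p)/2}$. An erased vertex belongs to both graphs. So do all its neighbors, with equal edge multiplicities in the two graphs.

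*Entrywise product.* Every erased vertex is merged, so $q\le p$. All coefficients are therefore bounded, and $\simeq$ is preserved. Now take $\gamma=\gamma_1\|\cdots\|\gamma_k$. If $\alpha$ is an edge, (3) is the Hermite recurrence. If $\alpha$ is series, $p=0$ gives the first term. When $p=q>0$, the merged set is closed under passing to non-root neighbors in either graph. By connectivity, the merging is an isomorphism of $\alpha$ onto some $\gamma_j$. The coefficients of these terms sum to $(\alpha,\gamma_j)+o(1)$.

*Matrix product.* Let $l$ be the shared vertex, and let $i$ and $j$ be the outer roots of $\alpha$ and $\gamma$.

Suppose first that $l$ is not erased, so that $q\le p$. Any erased vertex is joined to $i$ in $\alpha$ by a path avoiding $l$, and the first unerased vertex on this path is merged. Thus $q=p$ forces $p=0$, which gives the first term of (4).

Suppose next that $l$ is erased. Then $q-p=1-s$, where $s$ counts the merged vertices that are not erased. Every path from $l$ to $i$ in $\alpha$ meets such a vertex, so $s\ge1$. Again all coefficients are bounded.

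If $s=1$, this single vertex lies on every path from $l$ to $i$ in $\alpha$, and on every path from $l$ to $j$ in $\gamma$. Since $\alpha$ is not series, the vertex is $i$, and all other vertices of $\alpha$ are erased. For $\gamma=\gamma_1\cdots\gamma_k$, the merging therefore maps $\alpha$ isomorphically onto an initial chain $\gamma_1\cdots\gamma_r$. As $\alpha$ is not series, $r=1$. These terms contribute $\vartheta(\alpha,\gamma_1)+o(1)$, where $\vartheta$ comes from the label of $l$. ∎

### B. Two Classes of Error Matrices

Declare each color either *spectral* or *entrywise*. Define three spaces of sequences of $m\times n$ matrices:

- $\mathcal U_0$ is spanned by the matrices of spectral edges and series networks.
- $\mathcal V_0$ is spanned by the matrices of entrywise edges and parallel networks.
- $\mathcal A_0$ is spanned by the words $n^{-k}X_0X_1^\top X_2\cdots X_{2k}$ in the spectral $G^c$.

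We write $X\in\mathcal U$ if, for every $\epsilon>0$, some $X'\in\mathcal U_0$ satisfies $\mathbb P(\|X-X'\|>\epsilon)\to0$. Define $\mathcal V$ and $\mathcal A$ in the same way. Limits in the next lemma are in probability, and $\tau>0$.

**Lemma 3** (Gaussian equivalence).

*(a) Let $W\in\mathcal U$ with $\|W\|^2\to\tau$. Let $X_{ij}$ be a fixed bounded, measurable, vector-valued function of the entrywise variables $(G^c_{ij})_c$. The empirical law of $(X_{ij},W_{ij})$ converges in $W_2$ to that of an independent pair $(\mathsf X,\mathsf W)$, where $\mathsf X\sim X_{11}$ and $\mathsf W\sim\mathcal N(0,\tau)$. If $F$ is bounded and almost surely continuous at $(\mathsf X,\mathsf W)$, with $\mathbb EF=0$ and $\mathbb E[F\mathsf W]=a\tau$, then $F(X,W)-aW\in\mathcal V$.*

*(b) Let $W\in\mathcal V$ with $\|W\|^2\to\tau$. Let $X\in\mathcal A$, and let $f$ be bounded and continuous with $f(0)=0$. Then $\mu_n(X+W)$ converges in $W_2$, and the Gram matrix of $(X,W,f[X+W])$ converges. The limits are deterministic and are unchanged if $W$ is replaced by an independent $\sqrt\tau G$. If $\langle f[X+W],W\rangle\to a\tau$, then $f[X+W]-aW\in\mathcal U$. Moreover, $f[X]\in\mathcal A$ and $\mathcal A\subset\mathcal U$.*

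**Proof.** (a) Take first $W\in\mathcal U_0$. Then $W$ and the entrywise $G^c$ are mutually orthogonal combinations of non-parallel networks. By multilinearity, (3) is the recurrence for Wick products of independent Gaussian variables. An entrywise polynomial $P$ in these matrices therefore follows its Hermite expansion, and the terms of degree at least two are combinations of parallel networks. Hence
$$P\simeq(\mathbb EP)\mathbf 1+\tau^{-1}\mathbb E[P\mathsf W]\,W+V,\qquad V\in\mathcal V_0 .$$
By orthogonality, the average entry of a network matrix has second moment $O(n^{-2})$. Thus all joint empirical moments converge to the Gaussian ones.

For a Lipschitz function of $W\in\mathcal U$ and the entrywise variables, approximate $W$ from $\mathcal U_0$, and then approximate the function by polynomials in Gaussian $L^2$. Moment convergence transfers the second approximation to $\|\cdot\|$. Next approximate the function defining $X$ by Lipschitz functions, using the law of large numbers. This gives the stated empirical limit. That limit allows $F$ to be approximated by Lipschitz functions as well. The mean and the coefficient $a$ are continuous under each approximation.

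(b) Take first $X\in\mathcal A_0$ and $W\in\mathcal V_0$. Now $W$ and the spectral $G^c$ are mutually orthogonal combinations of non-series networks. By (4), each alternating word in them is $\simeq$ a combination of chains in the same letters, with coefficients depending only on $\beta$ and $\tau$.

Nonempty even chains have zero diagonal, so the normalized trace of an even word converges to the coefficient of the empty chain. The limit is the same for $\sqrt\tau G$, regarded as a new entrywise color. In particular, the moments of $\mu_n(X+W)$ converge to those of a compactly supported law.

For an odd word, the chains of length one are spectral edges or $W$, and the longer chains are combinations of series networks. The word is thus $\simeq aW+U$ with $U\in\mathcal U_0$. Orthogonality of $\mathcal U_0$ and $\mathcal V_0$ identifies $a$. This proves the claims for odd polynomials $f$, and shows that $\mathcal A\subset\mathcal U$. The general case follows by the same sequence of approximations as in (a), using
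$$\|f[R]-f[R']\|\le\operatorname{Lip}(f)\|R-R'\|,\qquad \|f[R]-g[R]\|^2=\int(f-g)^2d\mu_n(R),$$
and Mirsky's inequality $W_2(\mu_n(R),\mu_n(R'))\le\|R-R'\|$. ∎

### C. Proof of Proposition 1

Realize $S$ as an entrywise function of one entrywise color. Realize $L$ by attaching its ordered singular values, drawn independently, to the singular vectors of a spectral matrix $G^1$. The limit of $\mu_n(G^1)$ is atomless and compactly supported. The monotone map from it to $\nu$ can therefore be approximated in $L^2$ by odd polynomials, and so $L\in\mathcal A$.

Suppose that $W=L-L^t\in\mathcal U$ and $\|W\|^2\to\tau_{\mathsf L}^t$, as is true for $t=1$. Since $R_{\mathsf S}^t=S+W$, Lemma 3(a) gives the assertion at time $t$. Moreover,
$$(1-a_{\mathsf S}^t)(S^t-S)=\big[F_{\tau_{\mathsf L}^t}(S+W)-S\big]-a_{\mathsf S}^tW .$$
In the scalar limit the bracket is centered. Its second moment and its correlation with $\mathsf W$ both equal $\mathsf m_{\mathsf S}(\tau_{\mathsf L}^t)$. Hence $W'=S-S^t\in\mathcal V$ and $\|W'\|^2\to\tau_{\mathsf S}^t$. Similarly,
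$$(1-a_{\mathsf L}^t)(L^{t+1}-L)=f_{\tau_{\mathsf S}^t}[L+W']-L-a_{\mathsf L}^tW' .$$
Lemmas 1 and 3(b) give $L-L^{t+1}\in\mathcal U$, with limiting squared norm $\tau_{\mathsf L}^{t+1}$. Limits in probability and in mean agree here because the denoisers are bounded and $\|L\|^2$ is uniformly integrable. ∎

## Appendix B: A Lower Bound on the Posterior Entropy

Let $Q$ be the standard Gaussian tail function, and define
$$\omega(\tau)=\frac1\tau\int_0^\tau\big(J(\sigma)-J(\tau)\big)\,d\sigma .$$

**Proposition 2.** *Let $L$ be regular with $\int_0^1J<\infty$. Let $x<y$ be atoms of $P_{\mathsf S}$ at distance $\delta$, with masses $p_x,p_y\ge p>0$. For every $\tau>0$,*
$$\liminf_{n\to\infty}\frac{H(S|Y)}N\ge\frac\tau{\delta^2}\,\Theta(\tau)-5\tau\omega(\tau),\qquad \Theta(\tau)=\log\frac{p\,\delta^2\,Q\big(\delta\sqrt{J(\tau)}/2\big)}\tau. \tag{5}$$

### A. Entropy and the Spectrum

The first lemma is a form of the standard volume computation behind free entropy [11].

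**Lemma 4.** *There is a constant $c_\beta$ with the following property. If $\mathbb E\|X\|^2$ is bounded and $\mu_n(X)$ converges in $W_2$, in probability, to a compactly supported $\mu$, then $\limsup h(X)/N\le\mathcal E(\mu)+c_\beta$. Moreover, $h(R_\tau)/N\to\mathcal E(\mu_\tau)+c_\beta$.*

**Proof.** In terms of normalized singular values, Lebesgue measure has density
$$K_{m,n}\prod_is_i^{n-m}\prod_{i<j}|s_i^2-s_j^2|,$$
and $N^{-1}\log K_{m,n}$ has a finite limit $c_\beta$ by Stirling's formula. Let $\Gamma_\epsilon=\{X:W_2(\mu_n(X),\mu)\le\epsilon\}$. Truncating the logarithms from below makes $\mathcal E$ continuous in $W_2$. Removing the truncation afterwards gives
$$\lim_{\epsilon\downarrow0}\limsup_nN^{-1}\log\operatorname{vol}\Gamma_\epsilon\le\mathcal E(\mu)+c_\beta .$$
The first claim follows by conditioning on whether $X\in\Gamma_\epsilon$, with the Gaussian entropy bound on the complement.

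Now let $\mu=\mu_\tau$. Its density is bounded, so its quantiles at levels $i/m$ and $j/m$ are at least $c|i-j|/m$ apart. Restricting each $s_i$ to within $n^{-2}$ of its quantile gives $\liminf N^{-1}\log\operatorname{vol}\Gamma_\epsilon\ge\mathcal E(\mu_\tau)+c_\beta$.

The density $p_\tau$ of $R_\tau$ depends only on singular values, and $\|\nabla\log p_\tau(X)\|\le(3\|X\|+4\mathbb E\|L\|)/\tau$ by [18, Prop. 2]. Some point of $\Gamma_\epsilon$ has density at most $1/\operatorname{vol}\Gamma_\epsilon$. Comparison with that point, after aligning singular vectors, yields
$$-\log p_\tau(X)\ge\log\operatorname{vol}\Gamma_\epsilon-CN(1+\|X\|)\big(W_2(\mu_n(X),\mu_\tau)+\epsilon\big).$$
Take expectations at $X=R_\tau$, use uniform integrability of $\|R_\tau\|^2$, and let $\epsilon\downarrow0$. ∎

### B. Cancelling the Entropy of Added Noise

Fix $\tau$ and abbreviate $J=J(\tau)$ and $\omega=\omega(\tau)$. With $G'$ an independent copy of $G$, put
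$$\xi=b_\tau[L+\sqrt\tau G],\qquad \xi'=b_\tau[L+\sqrt\tau G'].$$
Adding $\sqrt\tau G$ to $L$ raises its entropy by $\tau(J+\omega)/2$ per entry. The next lemma shows that subtracting $\tau\xi'/2$ cancels this increase up to $O(\tau\omega)$, although $\xi'$ does not depend on $G$.

Treat $G'$ as a spectral color, so that $\xi'\in\mathcal A$. By Lemma 3(b), the matrix $\widetilde R=L-\frac\tau2\xi'+\sqrt\tau G$ has a limiting singular-value law $\mu'$. This law is compactly supported, since $\|\widetilde R\|_{\rm op}/\sqrt n$ stays bounded.

**Lemma 5.** $\ \mathcal E(\mu')\le\mathcal E(\mu_\tau)-\frac\tau2J+4\tau\omega.$

**Proof.** *The score depends little on the noise.* Let
$$\psi=-\nabla\log p_\tau(R_\tau)=\frac{R_\tau-\mathbb E[L|R_\tau]}\tau,\qquad J_n(\tau)=\mathbb E\|\psi\|^2 .$$
De Bruijn's identity and Lemmas 1 and 4 give $\int J_n\to\int J$ over every compact interval in $(0,\infty)$. Each $J_n$ is monotone and the limit is continuous, so the convergence also holds pointwise. The Bayes risk $\tau-\tau^2J_n(\tau)$ thus has the same limit as the risk of $f_\tau[R_\tau]$. By Pythagoras' theorem, $\mathbb E\|\xi-\psi\|^2\to0$.

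Write $G=(G_1+G_2)/\sqrt2$ with independent standard Gaussian $G_1,G_2$. Let $\psi_i$ be the corresponding score of $L+\sqrt{\tau/2}\,G_i$. Then $\psi=\mathbb E[\psi_i|R_\tau]$, so $\mathbb E\|\psi-\psi_i\|^2=J_n(\tau/2)-J_n(\tau)$. The Efron–Stein inequality, conditionally on $L$, gives
$$\mathbb E\|\psi-\mathbb E[\psi|L]\|^2\le2\big(J_n(\tau/2)-J_n(\tau)\big)\le4\omega+o(1).$$
The last step uses that $J(\cdot)$ decreases. Since $\xi$ and $\xi'$ are i.i.d. given $L$,
$$\limsup_n\mathbb E\|\xi-\xi'/2\|^2\le J/4+4\omega. \tag{6}$$

*A tangent inequality.* We use the concavity of logarithmic energy along monotone transport, as in [19]. Let $T$ be the nondecreasing map from $\mu_\tau$ to $\mu'$. Apply $\log u\le u-1$ to the nonnegative ratios $T(s)/s$ and $(T(s)\pm T(t))/(s\pm t)$, and symmetrize. This gives
$$\mathcal E(\mu')-\mathcal E(\mu_\tau)\le\int b_\tau(s)\,(T(s)-s)\,\mu_\tau(ds)=\int b_\tau\,(T-f_\tau)\,d\mu_\tau-\tau J .$$
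To justify the symmetrization, restrict to $|s-t|>\epsilon$. Then use monotone convergence and the $L^2$ convergence of the truncated Hilbert transform of $\rho_\tau$.

Both $T$ and $f_\tau$ are nonnegative and nondecreasing. Their distance in $L^2(\mu_\tau)$ is therefore the $W_2$ distance between the limiting singular-value laws of $\widetilde R$ and $f_\tau[R_\tau]$. These matrices differ by $\tau(\xi-\xi'/2)$. Mirsky's inequality, (6), and Cauchy–Schwarz give
$$\int b_\tau(T-f_\tau)\,d\mu_\tau\le\tau\sqrt{J(J/4+4\omega)}\le\tau(J/2+4\omega).\qquad∎$$

### C. Proof of Proposition 2

We may assume $\Theta=\Theta(\tau)>0$. The plan is to change a few entries of $S$ so that the complementary matrix has the spectrum of $\widetilde R$. Set
$$Z=\xi'/\sqrt J,\qquad w=\tau\sqrt J/2,\qquad \varepsilon=(\tau+w^2)/\delta^2 .$$
Then $Z\in\mathcal A$ and $\|Z\|^2\to1$. Since $\tau J<1$, we have $\tau\le\varepsilon\delta^2\le5\tau/4$.

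Choose $z\in\mathbb R$ with $\mathbb E[\mathsf Z|\mathsf Z>z]=w/(\varepsilon\delta)$. Then $z<\delta\sqrt J/2$, and so
$$\pi_x=\frac\varepsilon{2p_xQ(z)}\le e^{-\Theta},\qquad \pi_y=\frac\varepsilon{2p_yQ(z)}\le e^{-\Theta}.$$
Construct $S'$ from $S$ using independent coins, generated by a new entrywise color:

- If $S_{ij}=x$ and $Z_{ij}>z$, change the entry to $y$ with probability $\pi_x$.
- If $S_{ij}=y$ and $Z_{ij}<-z$, change the entry to $x$ with probability $\pi_y$.

By Lemma 3(a), each kind of change has limiting frequency $\varepsilon/2$. The average marginal of $S'$ therefore tends to $P_{\mathsf S}$, and
$$H(S')\le H(S)+o(N),\qquad H(S'|Y)\ge H(S'|L,S,G')\ge N\varepsilon\Theta-o(N). \tag{7}$$

In the scalar limit, $S-S'$ has mean zero, second moment $\varepsilon\delta^2$, and correlation $-w$ with $Z$. By Lemma 3(a), $V=S-S'+wZ$ belongs to $\mathcal V$, and $\|V\|^2\to\varepsilon\delta^2-w^2=\tau$. Lemma 3(b) then shows that
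$$L'=Y-S'=L-\tfrac\tau2\xi'+V$$
has limiting singular-value law $\mu'$.

Regularity and Lemmas 1 and 4 give $\liminf h(L)/N\ge\mathcal E(\mu_\tau)+c_\beta-\frac\tau2(J+\omega)$. Applying Lemmas 4 and 5 to $L'$, we obtain
$$h(L)-h(L')\ge-\tfrac92N\tau\omega-o(N). \tag{8}$$

Finally, computing $I(S;Y)$ and $I(S';Y)$ in two ways gives
$$h(Y)=H(S)+h(L)-H(S|Y)=H(S')+h(L'|S')-H(S'|Y).$$
Since $h(L'|S')\le h(L')$,
$$H(S|Y)\ge H(S'|Y)+H(S)-H(S')+h(L)-h(L').$$
Substituting (7) and (8) proves (5). ∎

## Appendix C: Fisher Information of the Gaussian Product

**Lemma 6.** *The signal $L=AB/\sqrt n$ is regular. Let $\kappa=3\sqrt3/(4\pi)$ and*
$$c_0=\kappa\big(\log27-\tfrac12\big)-\tfrac34=0.4060\ldots$$
*Then $J(\tau)-\kappa\log(1/\tau)\to c_0$ as $\tau\downarrow0$, and for every $\tau>0$,*
$$J(\tau)\ge\kappa\log(1/\tau)+c_0-\tfrac3{16}\sqrt\tau. \tag{9}$$
*In particular, $J(\tau)\ge\kappa\log(2/\tau)$ for $\tau\le0.3$.*

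**Proof.** *Regularity.* Given $A$, the columns of $L$ are independent Gaussians with covariance $\Sigma=AA^\top/n$. Hence $h(L)$ is finite, and
$$h(R_\sigma)-h(L)=I(G;R_\sigma)\le I(G;R_\sigma|A)=\frac n2\,\mathbb E\log\frac{\det(\Sigma+\sigma I)}{\det\Sigma}.$$
Bartlett's decomposition gives $n^{-1}\mathbb E\log\det\Sigma\to-1$. Also $n^{-1}\mathbb E\log\det(\Sigma+\sigma I)$ tends to the Marchenko–Pastur integral of $\log(x+\sigma)$, which tends to $-1$ as $\sigma\downarrow0$. This proves (1).

*An area formula.* Let $g(z)$ be the Cauchy transform of the symmetrization of $\mu_\tau$. In the square case, its algebraic equation [5], [6, App. A] reads
$$z=\frac1g+\frac g{1-g^2}+\tau g. \tag{10}$$
Write $g=u-\mathrm iv$ with $v>0$, and introduce
$$r=|g|^2,\qquad t=1-\frac{4u^2}{1+r}.$$
Then $|1-g^2|^2=(1+r)(r+t)$, and (10) gives
$$\operatorname{Im}z=v\,(K-\tau),\qquad K=\frac1r-\frac1{r+t}.$$

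The set $\Omega=\{v>0,\ K>\tau\}$ is described by $t>0$ and $r+r^2/t<1/\tau$. It contains a small half-disc at the origin, and $t$ is nonincreasing along rays from the origin. Thus $\Omega$ is connected. By (10), $g$ maps the upper half-plane injectively onto a subset that is open and closed in $\Omega$, hence onto $\Omega$.

Let $I(y)=\int v(x+\mathrm iy)^3\,dx$. By (2), $J=\frac4{3\pi}I(0+)$. Harmonicity of $v$ gives $I''(y)=6\int v|g'|^2dx$. As $I$ is convex and vanishes at infinity, $I(0+)=\int_0^\infty yI''(y)\,dy$. Changing variables from $z$ to $g$ yields
$$J(\tau)=\frac8\pi\iint_\Omega v^2(K-\tau)\,du\,dv .$$
Put $r_t=(1-t)/(3+t)$, so that $4v^2=(3+t)(r-r_t)$. In the coordinates $(r,t)$, counting both signs of $u$,
$$J(\tau)=\frac1\pi\int_0^1\frac{\Psi_t(\tau)}{\sqrt{r_t}}\,dt,\qquad \Psi_t(\tau)=\int_{r_t}^\infty\sqrt{(1+r)(r-r_t)}\,(K-\tau)_+\,dr. \tag{11}$$

*A monotone quantity.* Fix $t\in(0,1)$, and let $R>0$ solve $R(R+t)=t/\tau$. The square root in (11) is at most $r+(1-r_t)/2$, and $R\le\sqrt{t/\tau}$. Therefore
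$$-\Psi_t'(\tau)\le\int_0^R\Big(r+\frac{1-r_t}2\Big)dr\le\frac t{2\tau}+\frac{(1-t)(2+t)}{2(3+t)}\sqrt{\frac t\tau}.$$
It follows that
$$\Psi_t(\tau)+\frac t2\log\tau+r_t(2+t)\sqrt{t\tau} \tag{12}$$
is nondecreasing in $\tau$.

To find its limit at zero, define $\alpha\in(0,\pi/3)$ by $2\cos\alpha=1+t$. Substitute $r=2(\cosh y-\cos\alpha)/(3+t)$, so that $r+t=2(\cosh y+\cos2\alpha)/(3+t)$. The identity $\int_0^\infty(\cosh y+\cos\theta)^{-1}dy=\theta/\sin\theta$, at $\theta=\pi-\alpha$ and $\theta=2\alpha$, gives
$$\int_{r_t}^R\sqrt{(1+r)(r-r_t)}\,K\,dr=t\log\big((3+t)R\big)+\sqrt{r_t}\,\big[(3+2t)\alpha-\pi\big]+o(1).$$
The term $-\tau$ in (11) contributes $-t/2+o(1)$, and $R\sim\sqrt{t/\tau}$. As $\tau\downarrow0$, (12) therefore decreases to
$$t\big[\log(3+t)+\tfrac12\log t-\tfrac12\big]+\sqrt{r_t}\,\big[(3+2t)\alpha-\pi\big]. \tag{13}$$

*The constants.* Let $k(t)=t/\sqrt{r_t}$, which is the derivative of $-\frac12(3+t)^{3/2}(1-t)^{1/2}$. Integration by parts and the substitution $t=2\cos\alpha-1$ give
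$$\int_0^1k\,dt=\int_0^1(3+2t)\,\alpha\,dt=\frac{3\sqrt3}2,$$
$$\int_0^1k\log(3+t)\,dt=\frac{3\sqrt3}2\log3+\frac\pi3-\frac{\sqrt3}4,$$
$$\int_0^1k\log t\,dt=\frac{3\sqrt3}2\log3-\frac\pi6-\frac{7\sqrt3}4 .$$
Against the measure $dt/(\pi\sqrt{r_t})$, the function $t/2$ thus integrates to $\kappa$, and (13) integrates to $c_0$. The last term of (12) integrates to
$$\frac{\sqrt\tau}\pi\int_0^1\sqrt{t(1-t)}\,\frac{2+t}{\sqrt{3+t}}\,dt\le\frac{\sqrt\tau}\pi\cdot\frac\pi8\cdot\frac32=\frac3{16}\sqrt\tau .$$
Monotonicity of (12) proves (9), and monotone convergence proves the limit. Finally, $c_0-\frac3{16}\sqrt{0.3}>0.30>\kappa\log2$. ∎

## Appendix D: Proofs of the Recovery Theorems

### A. A Scalar Bound

Define
$$\bar a(\lambda)=\frac{\lambda e^{-\lambda/2}}{\sqrt{1+2\lambda/\pi}} .$$
This function is less than $1$ and decreases on $[2,\infty)$.

**Lemma 7.** *Let $\lambda=\delta^2/(4v)$. If $P_{\mathsf S}$ has two atoms, then $a_{\mathsf S}(v)\le\bar a(\lambda)$. For any finite support and $\lambda\ge2$, we have $a_{\mathsf S}(v)\le2\sum_{j\ge1}\bar a(j^2\lambda)$.*

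**Proof.** Let $q_x$ be $p_x$ times the $\mathcal N(x,v)$ density, and let $\lambda_{xy}=(y-x)^2/(4v)$. Writing the posterior variance as a sum over pairs gives
$$\mathsf m_{\mathsf S}(v)\le\sum_{x<y}(y-x)^2\!\int\!\frac{q_xq_y}{q_x+q_y}=\sum_{x<y}\frac{(y-x)^2}2\sqrt{p_xp_y}\,e^{-\lambda_{xy}/2}\,\mathbb E\operatorname{sech}\big(\sqrt{\lambda_{xy}}\,\mathsf Z+c_{xy}\big),$$
where $c_{xy}=\frac12\log(p_y/p_x)$.

We have $\operatorname{sech}u=\mathbb Ee^{-\mathsf Tu^2/2}$, where $\mathsf T$ is the exit time of Brownian motion from $(-1,1)$. Integrating over $u$ shows that $\mathbb E\mathsf T^{-1/2}=\sqrt{\pi/2}$. Since $u\mapsto u/\sqrt{u^2+\lambda}$ is concave on $\mathbb R_+$,
$$\mathbb E\operatorname{sech}(\sqrt\lambda\,\mathsf Z+c)\le\mathbb E(1+\lambda\mathsf T)^{-1/2}\le(1+2\lambda/\pi)^{-1/2}.$$
Thus $a_{\mathsf S}(v)\le\sum_{x<y}2\sqrt{p_xp_y}\,\bar a(\lambda_{xy})$. For two atoms, $2\sqrt{p_xp_y}\le1$. In general, atoms that are $j$ places apart have $\lambda_{xy}\ge j^2\lambda$, and their weights $\sqrt{p_xp_y}$ sum to at most $1$. ∎

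### B. Proof of Theorem 1

*Converse.* Write $\ell=\log(1/\tau)$, and let $\tau\downarrow0$ along a sequence on which $J(\tau)/\ell\to\overline\kappa$. Since $\tau^{-1}\int_0^\tau J\le(\overline\kappa+o(1))\ell$, we have $\omega(\tau)=o(\ell)$ along this sequence. The bound $\log Q(u)\ge-u^2/2-\log(1+u)-C$ for $u\ge0$ gives
$$\Theta(\tau)\ge\ell-\frac{\delta^2J(\tau)}8-\frac12\log\ell-O(1). \tag{14}$$
The right side is $(1-\delta^2\overline\kappa/8-o(1))\ell$, so (5) is positive for some $\tau$.

Rounding $\mathbb E[S|Y]$ to the nearest atoms gives an average error probability $P_e\le4\,\mathrm{MMSE}_n/\delta^2$. With $h_2$ the binary entropy, Fano's inequality reads
$$H(S|Y)/N\le h_2(P_e)+P_e\log|\operatorname{supp}P_{\mathsf S}| . \tag{15}$$
This proves part 1.

*Achievability.* Let $v\le1$ and $\lambda=\delta^2/(4v)$. By Lemma 7, $\log(1/\Phi_{\mathsf S}(v))\ge(\frac12-o(1))\lambda$ as $\lambda\to\infty$, uniformly in $P_{\mathsf S}$. Also $\Phi_{\mathsf L}\le1/J$. Hence, for each $\kappa'\in(0,\underline\kappa)$, there is $\lambda_0=\lambda_0(\kappa',\beta,\nu)$ such that
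$$\Phi_{\mathsf L}(\Phi_{\mathsf S}(v))\le\frac2{\kappa'\lambda}=\frac8{\kappa'\delta^2}\,v\qquad\text{whenever }\lambda\ge\lambda_0 .$$
Choosing $\kappa'>8/\delta^2$ proves part 2. For part 3, fix any $\kappa'$ and take $\delta_0^2=\max\{4\lambda_0,16/\kappa'\}$. For $\delta\ge\delta_0$, the SE then at least halves $\tau_{\mathsf L}^t$ at every step. ∎

### C. Proof of Theorem 2

Lemma 6 gives regularity and the value of $\kappa$, so part 2 follows from Theorem 1. Put $\zeta=\delta^2/4$, and note that $\zeta_*=\delta_*^2/4=2/\kappa$.

*Excluding fixed points.* For $v=\zeta/\lambda$, abbreviate $\bar a=\bar a(\lambda)$. Lemma 7 gives
$$\Phi_{\mathsf S}(v)\le\bar\tau:=\frac{\zeta\,\bar a}{\lambda(1-\bar a)} .$$
Since $\Phi_{\mathsf L}$ is nondecreasing, $\Phi_{\mathsf L}(\Phi_{\mathsf S}(v))<v$ holds whenever $1/J(\bar\tau)-\bar\tau<v$, that is, whenever
$$\zeta J(\bar\tau)>\lambda(1-\bar a). \tag{16}$$
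This is equivalent to $\bar\tau J(\bar\tau)>\bar a$. By Lemma 1, it remains true if $\zeta$ increases with $\lambda$ fixed.

Let $\zeta=(1-\eta)\zeta_*$ with $0\le\eta\le1/200$, so that $\zeta>4.8$. For $\lambda\ge4.8$ we have $\bar a<0.22$ and $\bar\tau<0.3$. The bound $J(\bar\tau)\ge\kappa\log(2/\bar\tau)$ of Lemma 6 then yields
$$\zeta J(\bar\tau)-\lambda(1-\bar a)\ge(1-\eta)\Lambda(\lambda)-\eta\lambda, \tag{17}$$
where
$$\Lambda(\lambda)=\log\Big(1+\frac{2\lambda}\pi\Big)+\lambda\bar a+2\log(1-\bar a)-2\log\frac{\zeta_*}2 .$$
Using $2\log(1-\bar a)\ge-2.3\,\bar a$ and $2\log(\zeta_*/2)<1.77$, we obtain
$$\Lambda(\lambda)\ge\log(1+2\lambda/\pi)+(\lambda-2.3)\,\bar a(\lambda)-1.77 .$$
The first term increases. The second is positive and log-concave, so its minimum on an interval is at an endpoint. Their values, rounded down, are:

| $\lambda$ | $4.8$ | $6$ | $8$ |
|---|---|---|---|
| $\log(1+2\lambda/\pi)$ | $1.40$ | $1.57$ | $1.80$ |
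| $(\lambda-2.3)\,\bar a(\lambda)$ | $0.54$ | $0.50$ | $0.33$ |

Their sum is at least $1.90$ on $[4.8,6]$ and on $[6,8]$, and at least $1.80$ on $[8,\infty)$. Consequently,
$$\Lambda(\lambda)\ge\max\{0.03,\ \log\lambda-3\}\qquad(\lambda\ge4.8). \tag{18}$$

*Recovery at and above the threshold.* At $\eta=0$, (17) and (18) prove (16) for all $\lambda\ge4.8$. The same then holds for every $\zeta\ge\zeta_*$. Each $v\in(0,1]$ corresponds to some $\lambda\ge\zeta>4.8$, so the SE has no positive fixed point. Proposition 1 gives part 1.

*Upper bound near the threshold.* Fix $\epsilon\in(0,1)$ and let $\lambda_\eta=(1-\epsilon)\eta^{-1}\log(1/\eta)$. For small $\eta$, the right side of (17) is positive on $[4.8,\lambda_\eta]$. This follows from the first bound in (18) when $\lambda\le0.02/\eta$, and from the second otherwise. The limit of $\tau_{\mathsf L}^t$ is therefore at most $\zeta/\lambda_\eta$. Proposition 1 and Lemma 7 give
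$$\limsup_n\mathrm{MMSE}_n\le e_{\rm OAMP}\le\zeta_*e^{-\lambda_\eta/2}.$$

*Lower bound near the threshold.* By Lemma 6, $J(\tau)=\kappa\ell+O(1)$, and hence $\omega(\tau)=O(1)$. Since $\delta^2\kappa/8=1-\eta$, (14) becomes
$$\Theta(\tau)\ge\eta\ell-\tfrac12\log\ell-O(1),$$
uniformly for small $\eta$. Choose $\ell=(1+\epsilon)\log(1/\eta)/(2\eta)$. Then $\Theta(\tau)\to\infty$ as $\eta\downarrow0$, and (5) gives $\liminf_nH(S|Y)/N\ge e^{-\ell}$ for small $\eta$. By (15),
$$\liminf_n\mathrm{MMSE}_n\ge c\,e^{-\ell}/\ell .$$
As $\epsilon$ is arbitrary, the two bounds prove part 3. ∎
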